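# A Short Proof of a Corrected Error Bound for Low-rank Covariance Matrix Estimation from Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

A low-rank covariance matrix can be estimated from quadratic measurements by least squares with a non-convex penalty on its eigenvalues. The main theorem of [1] bounds the Frobenius error of this estimator. We show that the theorem is false, so it cannot be proved at its stated strength. It omits an off-diagonal block of the noise, and its curvature assumption does not control the global minimizer. We give a short, self-contained proof of a corrected theorem, valid for all local minimizers. Under the corrected hypotheses, the original inequality follows with its original constants in two cases: when the omitted block vanishes, and when the large eigenvalues are at most nine times as numerous as the small nonzero ones. Examples in dimension two show that none of the corrections can be dropped.

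## 1. Introduction

Covariance sketching recovers a covariance matrix $\Sigma^*$ from a small number of quadratic measurements [2]. When $\Sigma^*$ has low rank, penalties such as SCAD [3] and MCP [4] are attractive because they do not shrink large eigenvalues. For the resulting estimator $\widehat\Sigma$, Theorem 5 of [1] asserts that

$$
\|\widehat\Sigma-\Sigma^*\|_{\mathrm F}\le\frac{\vartheta\sqrt{|\mathcal S_1|}+3\lambda\sqrt{|\mathcal S_2|}}{\rho^--\zeta^-}. \tag{1}
$$

Here $\mathcal S_1$ and $\mathcal S_2$ index the large and the small nonzero eigenvalues of $\Sigma^*$, and $\vartheta$ is the norm of the $\mathcal S_1\times\mathcal S_1$ block of the noise. The number $\lambda$ is the penalty level, and $\rho^--\zeta^-$ is the curvature of the loss minus the concavity of the penalty.

The argument in [1] has two gaps. First, its equation (7) and the last step of its proof of Theorem 5 treat a matrix as the sum of its diagonal blocks. Second, its Lemma 11 places the error in a cone by applying its Lemma 10, which assumes that the error is in that cone. Each gap leads to a counterexample.

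Bounds that separate large and small coefficients appear for sparse vectors in [5]. The closest predecessor of (1) is [6, Theorem 3.4], which concerns rectangular matrices and assumes that the error lies in the cone. A version for stationary points is stated in [7, Theorem 1]. Both also use only a diagonal block of the noise in the first term, although our counterexamples are stated only for the estimator of [1]. For fully observed matrices, the recent work [8] compares the estimator with a different oracle, the truncated singular value decomposition of the data.

The ingredients of our proof are known. Testing first-order optimality against the truth, and offsetting concavity by restricted curvature, follows [5, 9]. Our one technical lemma is a form of Klein's trace inequality, with its classical proof (see [10]); analogous inequalities for singular values are stated in [7, Lemma 3]. The block decomposition we use is standard for nuclear norm estimators [11]. The use of positivity together with the average sensing matrix comes from [12] and from earlier work on phase retrieval [13, 14]. An extra condition for controlling global minimizers of concave penalties also appears in the vector theory of [15].

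This paper makes three contributions.

- We disprove Theorem 5 of [1], and also its oracle property, Corollary 7.
- We prove a corrected bound from one trace inequality, one sign observation and the Cauchy–Schwarz inequality. The proof needs no nuclear norm subgradients, no splitting of the penalty, no differentiation theorem for spectral functions and no restricted smoothness.
- We show that the coefficient of the new term is optimal, and that neither change to the hypotheses suffices without the other.

## 2. Compressive Covariance Sketching

This section recalls the model and the estimator of [1]. Square matrices are real and symmetric unless stated otherwise. We write $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

### 2.1. The Quadratic Measurement Model

Given $a_1,\dots,a_m\in\mathbb R^d$, let $\mathcal A(\Sigma)=(a_i^\top\Sigma a_i)_{i=1}^m$. One observes $y=\mathcal A(\Sigma_T)+\eta$, where $\Sigma_T$ is a sample covariance matrix and $\eta$ is noise. Like (1), our results are deterministic, so $y$ may be any vector in $\mathbb R^m$. Define

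$$
f(\Sigma)=\frac1{2m}\|y-\mathcal A(\Sigma)\|_2^2,\qquad H(D)=\frac1m\|\mathcal A(D)\|_2^2 .
$$

Since $f$ is quadratic,

$$
f(X+D)-f(X)=\langle\nabla f(X),D\rangle+\tfrac12H(D),\qquad
\langle\nabla f(X+D)-\nabla f(X),D\rangle=H(D). \tag{2}
$$

### 2.2. The Estimator

With $\sigma_i(\Sigma)$ denoting the eigenvalues of $\Sigma$, the estimator solves

$$
\min_{\Sigma\succeq0}F(\Sigma),\qquad F=f+R,\qquad R(\Sigma)=\sum_{i=1}^dp_\lambda(\sigma_i(\Sigma)). \tag{3}
$$

The conditions on the penalty are those of [1, Assumption 1], in condensed form.

**Assumption 1.** *The function $p_\lambda$ is differentiable on $[0,\infty)$, with $p_\lambda(0)=0$ and $p_\lambda'(0)=\lambda>0$. There are $\alpha>0$ and $\zeta^-\ge0$ such that $p'_\lambda(t)=0$ for $t\ge\alpha$ and*

$$
-\zeta^-(t-s)\le p'_\lambda(t)-p'_\lambda(s)\le0\qquad\text{for all }t\ge s\ge0 .
$$

In particular, $0\le p_\lambda'\le\lambda$. For $X\succeq0$, the matrix $p'_\lambda(X)$ is obtained by applying $p'_\lambda$ to every eigenvalue of $X$, including the zero eigenvalues.

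Our examples use MCP with parameter $b>0$, for which $p'_\lambda(t)=(\lambda-t/b)_+$. It has $\alpha=b\lambda$, $\zeta^-=1/b$ and maximum value $p_\lambda(\alpha)=b\lambda^2/2$.

## 3. Main Theories

We fix the notation and hypotheses, and then state the corrected bound. All proofs are in the appendices.

### 3.1. Backgrounds and Assumptions

Work in an orthonormal basis in which $\Sigma^*=\operatorname{diag}(\sigma_1^*,\dots,\sigma_d^*)\succeq0$, and set

$$
\mathcal S_1=\{i:\sigma_i^*\ge\alpha\},\qquad \mathcal S_2=\{i:0<\sigma_i^*<\alpha\},\qquad \mathcal S_0=\{i:\sigma^*_i=0\}.
$$

The projection $\mathcal P$ keeps the $\mathcal S_0^c\times\mathcal S_0^c$ block of a matrix and sets the other entries to zero. The projection $\mathcal P^\perp$ does the same for the $\mathcal S_0\times\mathcal S_0$ block. These are the projections of [1], and they do not sum to the identity. The complement of $\mathcal P^\perp$ is $\overline{\mathcal P}(D)=D-\mathcal P^\perp(D)$. We therefore distinguish two closed cones:

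$$
\mathcal B=\{D:\|\mathcal P^\perp(D)\|_*\le5\|\mathcal P(D)\|_*\},\qquad
\overline{\mathcal B}=\{D:\|\mathcal P^\perp(D)\|_*\le5\|\overline{\mathcal P}(D)\|_*\}.
$$

Passing to a submatrix cannot increase the nuclear norm, so $\mathcal B\subseteq\overline{\mathcal B}$. The noise enters through

$$
G=\nabla f(\Sigma^*),\qquad \vartheta=\|G_{\mathcal S_1\times\mathcal S_1}\|_2,\qquad \gamma=\|G_{\mathcal S_1\times\mathcal S_1^c}\|_2,
$$

where an empty block has norm zero.

**Assumption 2** (Restricted Strong Convexity on a cone $\mathcal C$)**.** *There is $\rho^->0$ such that $H(D)\ge\rho^-\|D\|_{\mathrm F}^2$ for all $D\in\mathcal C$.*

By (2), the case $\mathcal C=\mathcal B$ is [1, Assumption 3] for symmetric directions. This is the only meaningful reading of that assumption. Indeed, if $i\notin\mathcal S_0$ and $j\ne i$, then $e_ie_j^\top-e_je_i^\top$ satisfies the cone inequality and is annihilated by $\mathcal A$. Admitting nonsymmetric directions would thus make the theorem of [1] vacuous whenever $d\ge2$ and $\Sigma^*\ne0$.

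In this notation, [1, Theorem 5] claims (1) for the global minimizer of (3), given Assumption 1, Assumption 2 on $\mathcal B$, and

$$
\lambda\ge2\|G\|_2,\qquad\rho^->\zeta^-. \tag{4}
$$

We evaluate the condition on $\lambda$ at $\Sigma^*$, as in [1, Lemma 11]. The theorem also assumes restricted smoothness, $H(D)\le\rho^+\|D\|_{\mathrm F}^2$ on $\mathcal B$, which always holds for some finite $\rho^+$.

The next condition does not appear in [1]. It can be checked directly from the sensing vectors.

**Assumption 3** (Balanced Design)**.** *The smallest and largest eigenvalues $w_-$ and $w_+$ of $W=\frac1m\sum_{i=1}^m a_ia_i^\top$ satisfy $5w_--w_+\ge\sqrt{26\,\zeta^-}$.*

For instance, it holds if $\|W-I\|_2\le1/7$ and $\zeta^-\le3/8$. The second inequality covers SCAD with $b=3.7$, the default in [1], for which $\zeta^-=1/2.7$. For independent isotropic sub-Gaussian vectors $a_i$, the first holds with probability at least $1-2e^{-c_0m}$ once $m\ge C_0d$, where $c_0,C_0>0$ depend only on the sub-Gaussian norm [16, Theorem 4.6.1]. Our proofs do not use this fact.

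### 3.2. Statistical Properties

**Theorem 4.** *Suppose that Assumption 1 and (4) hold, and let $\widehat\Sigma$ be any local minimizer of (3). Suppose also that either*

(a) *Assumption 2 holds on $\mathcal B$, and $\widehat\Sigma-\Sigma^*\in\mathcal B$; or*

(b) *Assumption 2 holds on $\overline{\mathcal B}$, and Assumption 3 holds.*

*Then*

$$
\|\widehat\Sigma-\Sigma^*\|_{\mathrm F}\le\frac{\sqrt{(\vartheta^2+2\gamma^2)\,|\mathcal S_1|+\tfrac92\lambda^2|\mathcal S_2|}}{\rho^--\zeta^-}. \tag{5}
$$

*In particular, (1) holds if $\gamma=0$ or $|\mathcal S_1|\le9|\mathcal S_2|$.*

Case (a) adds to the hypotheses of [1] only the cone membership that [1] uses tacitly and [6] assumes. Case (b) assumes nothing about the location of $\widehat\Sigma$.

The bound keeps the qualitative benefit of a non-convex penalty: the contribution of the large eigenvalues involves the noise but no bias term in $\lambda$. The new quantity $\gamma$ measures the noise that rotates their eigenvectors.

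Both cone membership and Assumption 3 can be removed if one asks only for the existence of an accurate solution.

**Corollary 5.** *Suppose that Assumption 1 and (4) hold, and that Assumption 2 holds on $\mathcal C\in\{\mathcal B,\overline{\mathcal B}\}$. Then $F$ attains its minimum on $\mathcal D=\{\Sigma\succeq0:\Sigma-\Sigma^*\in\mathcal C\}$, and every minimizer on $\mathcal D$ satisfies (5). If $\mathcal C=\overline{\mathcal B}$, every such point is a local minimizer of (3).*

## 4. Counterexamples

All examples use MCP and have $d=2$, $\mathcal S_1=\{1\}$ and $\mathcal S_2=\emptyset$. In each of them $\vartheta=0$, so (1) would force $\widehat\Sigma=\Sigma^*$. The first shows that the term in $\gamma$ is needed even when $f$ is strongly convex in every symmetric direction.

**Proposition 6.** *Let $b\ge2$, $n\ge16b$ and $\lambda=24n$. Take $a_1=(\sqrt2,0)^\top$, $a_2=(0,\sqrt2)^\top$, $a_3=(1,1)^\top$, $a_4=(1,-1)^\top$, and*

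$$
\Sigma^*=\begin{pmatrix}3n^2+1&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}3n^2&3n\\3n&3\end{pmatrix},\qquad y=\mathcal A(Y).
$$

*The hypotheses of [1, Theorem 5], of [1, Corollary 7] and of both cases of Theorem 4 hold, with $\rho^-=1$, $\vartheta=0$ and $\gamma=3n$. The unique global minimizer of (3) is $Y\neq\Sigma^*$, so both results of [1] are false. The ratio of the left side of (5) to its right side is at least $1-1/b$.*

Letting $b\to\infty$ shows that the coefficient $2$ of $\gamma^2$ in (5) is optimal. The next examples show that adding this term is not enough to repair the theorem.

**Proposition 7.** *In each of the following settings there are instances satisfying Assumption 1 and (4), with $\vartheta=\gamma=0$ and with $\lambda,\rho^-,\zeta^-$ fixed, whose unique global minimizers are arbitrarily far from $\Sigma^*$:*

(i) *Assumption 2 holds on $\overline{\mathcal B}$;*

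(ii) *Assumption 2 holds on $\mathcal B$, and Assumption 3 holds.*

Thus, in Theorem 4(b), one can neither delete Assumption 3 nor replace $\overline{\mathcal B}$ by $\mathcal B$. Both families satisfy every hypothesis of [1, Theorem 5]. Those hypotheses therefore imply no error bound at all in terms of $\lambda,\rho^-,\zeta^-,\vartheta,\gamma$ and the rank.

## 5. Conclusion and Discussion

The bound (1) is false under its stated hypotheses, and Theorem 4 is a replacement for it. The replacement has one more noise term, with an optimal coefficient, and it strengthens the hypotheses so that the error lies where the loss is curved. Its proof is short because, on the positive semidefinite cone, the single matrix $G+p'_\lambda(\Sigma^*)$ carries both the noise and the bias. We do not claim that the constant $9/2$ or the constants in Assumption 3 are optimal. The rates in [1, Corollary 9] are derived from the two results disproved here, and our theorem does not restore them.

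## References

[1] Anonymous. Achieving oracle property for low-rank covariance matrix estimation from quadratic measurements. Submitted to the *Second Conference on Parsimony and Learning*, 2025.

[2] Yuxin Chen, Yuejie Chi, and Andrea J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Transactions on Information Theory*, 61(7):4034–4059, 2015.

[3] Jianqing Fan and Runze Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

[4] Cun-Hui Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38(2):894–942, 2010.

[5] Zhaoran Wang, Han Liu, and Tong Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *The Annals of Statistics*, 42(6):2164–2201, 2014.

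[6] Huan Gui, Jiawei Han, and Quanquan Gu. Towards faster rates and oracle property for low-rank matrix estimation. In *International Conference on Machine Learning*, pages 2300–2309, 2016. Theorem numbers refer to the preprint by Gui and Gu, arXiv:1505.04780v2.

[7] Xin Li and Dongya Wu. Low-rank matrix recovery via nonconvex optimization methods with application to errors-in-variables matrix regression. arXiv:2412.16263, 2024.

[8] Wenbin Wang et al. Nonconvex singular-value shrinkage for low-rank image denoising: Global linear convergence and oracle error bounds. arXiv:2612.06100, 2026.

[9] Po-Ling Loh and Martin J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

[10] Eric Carlen. Trace inequalities and quantum entropy: An introductory course. In *Entropy and the Quantum*, Contemporary Mathematics 529, pages 73–140. American Mathematical Society, 2010.

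[11] Sahand Negahban and Martin J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39(2):1069–1097, 2011.

[12] Martin Slawski, Ping Li, and Matthias Hein. Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. arXiv:1504.06305, 2015.

[13] Emmanuel J. Candès and Xiaodong Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Foundations of Computational Mathematics*, 14(5):1017–1026, 2014.

[14] Laurent Demanet and Paul Hand. Stable optimizationless recovery from phaseless linear measurements. *Journal of Fourier Analysis and Applications*, 20:199–221, 2014.

[15] Cun-Hui Zhang and Tong Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27(4):576–593, 2012.

[16] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

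## A. Appendices

### A.1. Technical Lemma

**Lemma 8** (Klein's Inequality)**.** *Under Assumption 1, all $X,Z\succeq0$ satisfy*

$$
-\frac{\zeta^-}2\|Z-X\|_{\mathrm F}^2\le R(Z)-R(X)-\langle p'_\lambda(X),Z-X\rangle\le0, \tag{6}
$$

$$
\langle p'_\lambda(Z)-p'_\lambda(X),Z-X\rangle\ge-\zeta^-\|Z-X\|_{\mathrm F}^2. \tag{7}
$$

*Proof.* Let $(x_i,u_i)$ and $(z_j,v_j)$ be orthonormal eigenpairs of $X$ and $Z$. The weights $\pi_{ij}=(u_i^\top v_j)^2$ have all row and column sums equal to one. Hence $\|Z-X\|_{\mathrm F}^2=\sum_{i,j}\pi_{ij}(z_j-x_i)^2$, and the middle term of (6) equals

$$
\sum_{i,j}\pi_{ij}\big[p_\lambda(z_j)-p_\lambda(x_i)-p'_\lambda(x_i)(z_j-x_i)\big].
$$

By Assumption 1, each bracket lies between $-\frac{\zeta^-}2(z_j-x_i)^2$ and $0$. This proves (6). Adding the lower bounds for $(X,Z)$ and $(Z,X)$ gives (7). □

### A.2. Proof of Theorem 4

*Proof.* Put $\Delta=\widehat\Sigma-\Sigma^*$ and $M=G+p'_\lambda(\Sigma^*)$. The matrix $p'_\lambda(\Sigma^*)$ is diagonal, with entries $0$ on $\mathcal S_1$, in $[0,\lambda]$ on $\mathcal S_2$, and $\lambda$ on $\mathcal S_0$. By (4), $\|M\|_2\le3\lambda/2$.

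**Step 1: move towards $\Sigma^*$.** For small $t>0$, the point $\widehat\Sigma-t\Delta$ is feasible. Local minimality, (2) and (6) give

$$
0\le F(\widehat\Sigma-t\Delta)-F(\widehat\Sigma)\le-t\langle\nabla f(\widehat\Sigma)+p'_\lambda(\widehat\Sigma),\Delta\rangle+\tfrac{t^2}2H(\Delta).
$$

Dividing by $t$ and letting $t\downarrow0$ shows that the inner product is nonpositive. By (2) and (7), it follows that

$$
H(\Delta)-\zeta^-\|\Delta\|_{\mathrm F}^2\le-\langle M,\Delta\rangle. \tag{8}
$$

**Step 2: use the sign of the null block.** Let $c=\|\mathcal P^\perp(\Delta)\|_*$ and $\tau=\|\overline{\mathcal P}(\Delta)\|_*$. Since $\mathcal P^\perp(\Delta)=\mathcal P^\perp(\widehat\Sigma)\succeq0$, its trace is $c$. The $\mathcal S_0\times\mathcal S_0$ block of $M$ is $G_{\mathcal S_0\times\mathcal S_0}+\lambda I\succeq\frac\lambda2I$. Therefore

$$
\langle M,\Delta\rangle\ge\langle M,\overline{\mathcal P}(\Delta)\rangle+\tfrac\lambda2c\ge\tfrac\lambda2(c-3\tau). \tag{9}
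$$

**Step 3: cone membership, needed only in case (b).** Suppose that $\Delta\notin\overline{\mathcal B}$, that is, $c>5\tau$. Then $\|\Delta\|_{\mathrm F}\le\sqrt{c^2+\tau^2}\le\sqrt{26}\,c/5$. The Cauchy–Schwarz inequality and Assumption 3 give

$$
\sqrt{H(\Delta)}\ge\frac1m\sum_{i=1}^ma_i^\top\Delta a_i=\langle W,\Delta\rangle\ge w_-c-w_+\tau\ge\frac{5w_--w_+}5\,c\ge\sqrt{\zeta^-}\,\|\Delta\|_{\mathrm F}.
$$

So $\langle M,\Delta\rangle\le0$ by (8), whereas $\langle M,\Delta\rangle>0$ by (9). This contradiction shows that $\Delta\in\overline{\mathcal B}$.

**Step 4: bound the remaining entries.** In both cases Assumption 2 now applies to $\Delta$. By (8) and the first inequality in (9),

$$
(\rho^--\zeta^-)\|\Delta\|_{\mathrm F}^2\le-\langle M,\overline{\mathcal P}(\Delta)\rangle\le\|\overline{\mathcal P}(M)\|_{\mathrm F}\,\|\Delta\|_{\mathrm F}.
$$

The entries of $M$ with an index in $\mathcal S_1$ equal those of $G$. They form three blocks of rank at most $|\mathcal S_1|$, with spectral norms $\vartheta,\gamma,\gamma$. Every other nonzero entry of $\overline{\mathcal P}(M)$ lies in one of the $|\mathcal S_2|$ rows or $|\mathcal S_2|$ columns of $M$ indexed by $\mathcal S_2$. Each of these has Euclidean length at most $3\lambda/2$. Thus

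$$
\|\overline{\mathcal P}(M)\|_{\mathrm F}^2\le(\vartheta^2+2\gamma^2)|\mathcal S_1|+\tfrac92\lambda^2|\mathcal S_2|,
$$

which proves (5).

Finally, suppose that $\gamma=0$ or $|\mathcal S_1|\le9|\mathcal S_2|$. Since $\gamma\le\lambda/2$, we have $2\gamma^2|\mathcal S_1|\le\frac92\lambda^2|\mathcal S_2|$. The numerator in (5) is then at most $\sqrt{\vartheta^2|\mathcal S_1|+9\lambda^2|\mathcal S_2|}$, and (1) follows. □

### A.3. Proof of Corollary 5

*Proof.* The set $\mathcal D$ is closed and contains $\Sigma^*$, and $F$ is continuous. For $\Sigma^*+D\in\mathcal D$,

$$
F(\Sigma^*+D)\ge f(\Sigma^*)+\langle G,D\rangle+\tfrac{\rho^-}2\|D\|_{\mathrm F}^2,
$$

so the minimum is attained. Let $\widehat\Sigma=\Sigma^*+\Delta$ be a minimizer. The segment from $\widehat\Sigma$ to $\Sigma^*$ lies in $\mathcal D$, and $\Delta\in\mathcal C$. Steps 1, 2 and 4 above therefore apply and give (5).

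Now let $\mathcal C=\overline{\mathcal B}$. If $\Delta\neq0$, then (8) gives $\langle M,\Delta\rangle<0$, and (9) gives $c<3\tau$. The inequality defining $\overline{\mathcal B}$ is thus strict at $\Delta$. All feasible points near $\widehat\Sigma$ lie in $\mathcal D$, so $\widehat\Sigma$ is a local minimizer of (3).

If $\Delta=0$, consider a feasible point $\Sigma^*+D\notin\mathcal D$. Step 2 used only feasibility, so (9) holds for $D$, with $c$ and $\tau$ now computed from $D$. Since $c>5\tau$,

$$
\langle M,D\rangle\ge\tfrac\lambda2(c-3\tau)\ge\tfrac\lambda6(c+\tau)\ge\tfrac\lambda6\|D\|_{\mathrm F}.
$$

By (2) and (6), $F(\Sigma^*+D)-F(\Sigma^*)\ge\frac\lambda6\|D\|_{\mathrm F}-\frac{\zeta^-}2\|D\|_{\mathrm F}^2$. This is nonnegative for small $D$, so $\widehat\Sigma=\Sigma^*$ is again a local minimizer. □

### A.4. Proofs of Propositions 6 and 7

Both proofs identify the global minimizer through the following observation.

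**Lemma 9.** *Let the penalty be MCP, and let $\mathcal A$ be injective on symmetric matrices. Suppose that $y=\mathcal A(Y)$ for some $Y\succeq0$ of rank one, and that $y_1>\lambda(b\|a_1\|_2^2+\sqrt{mb})$. Then $Y$ is the unique global minimizer of (3).*

*Proof.* We have $F(Y)=R(Y)\le b\lambda^2/2$. Let $\Sigma\succeq0$ be different from $Y$. If $\|\Sigma\|_2\ge b\lambda$, then $R(\Sigma)\ge b\lambda^2/2$ and $f(\Sigma)>0$. Otherwise $y_1-a_1^\top\Sigma a_1>\lambda\sqrt{mb}$, so $f(\Sigma)>b\lambda^2/2$. In both cases $F(\Sigma)>F(Y)$. □

*Proof of Proposition 6.* Direct expansion gives

$$
W=I,\qquad H(D)=\|D\|_{\mathrm F}^2+\tfrac12(\operatorname{tr}D)^2 .
$$

So $\rho^-=1$ and $\rho^+=2$ are valid for all symmetric $D$, and $\mathcal A$ is injective on them. Since $\zeta^-=1/b\le1/2$, both $\rho^->\zeta^-$ and Assumption 3 hold. The matrix $Y$ is positive semidefinite of rank one, and

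$$
y_1=6n^2\ge96bn>24n(2b+2\sqrt b).
$$

Lemma 9 gives $\widehat\Sigma=Y$. Using $f(\Sigma)=\frac12H(\Sigma-Y)$, we obtain

$$
\Delta=Y-\Sigma^*=\begin{pmatrix}-1&3n\\3n&3\end{pmatrix}\in\mathcal B,\qquad
G=-\Delta-\tfrac12(\operatorname{tr}\Delta)I=-\begin{pmatrix}0&3n\\3n&4\end{pmatrix}.
$$

Since $\|G\|_2\le3n+4\le4n$, we have

$$
\lambda\ge6\|G\|_2=\Big(2+\frac{2\rho^+}{\rho^-}\Big)\|G\|_2,\qquad
\sigma_1^*>48bn\ge24bn+8n\ge\alpha+\frac{2\|G\|_2}{\rho^-}.
$$

These are the two additional conditions of [1, Corollary 7] in rank one. They also give (4) and $\mathcal S_1=\{1\}$, so $\vartheta=0$ and $\gamma=3n$.

The right side of (1) is zero. So is the bound $2\|\mathcal P(G)\|_2/\rho^-$ of [1, Corollary 7]. However, $\|\Delta\|_{\mathrm F}=\sqrt{18n^2+10}$. The right side of (5) is $\sqrt{18n^2}/(1-1/b)$, which gives the stated ratio. □

*Proof of Proposition 7.* Choose a cone $\mathcal C$ and vectors $a_1,a_2,v$ as follows, and put $N=vv^\top-e_1e_1^\top$.

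- For (i), take $\mathcal C=\overline{\mathcal B}$, $a_1=(3,1)^\top$, $a_2=(3,-1)^\top$ and $v=(0,3)^\top$. Then $N=\operatorname{diag}(-1,9)\notin\mathcal C$.
- For (ii), take $\mathcal C=\mathcal B$, $a_1=(2,0)^\top$, $a_2=(1,2)^\top$ and $v=(1,-1)^\top$. Then $N_{11}=0$ and $N_{22}=1$, so $N\notin\mathcal C$.

In each case the two functionals $D\mapsto a_i^\top Da_i$ are linearly independent and vanish at $N$. Their common kernel among symmetric $2\times2$ matrices is therefore $\mathbb RN$, which meets $\mathcal C$ only at zero. By compactness,

$$
\rho^-:=\min\Big\{\tfrac13\sum_{i=1}^2(a_i^\top Da_i)^2:\ D\in\mathcal C,\ \|D\|_{\mathrm F}=1\Big\}>0.
$$

Fix $\lambda=1$ and $b>\max\{26,1/\rho^-\}$. For $s\ge b$ and $0<\varepsilon\le1$, set

$$
m=3,\qquad a_3=\varepsilon e_2,\qquad \Sigma^*=s\,e_1e_1^\top,\qquad Y=s\,vv^\top,\qquad y=\mathcal A(Y).
$$

Assumption 2 holds on $\mathcal C$ with the constant $\rho^->\zeta^-$ above. Since $a_3^\top Na_3=\varepsilon^2v_2^2\neq0$, the map $\mathcal A$ is injective on symmetric matrices. Also $y_1=s(a_1^\top v)^2\ge4s$. For all large $s$, Lemma 9 therefore gives $\widehat\Sigma=Y$, whatever the value of $\varepsilon$.

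At $\Sigma^*$ only the third residual is nonzero, so

$$
G=-\tfrac13s\varepsilon^4v_2^2\,e_2e_2^\top .
$$

Hence $\vartheta=\gamma=0$, and (4) holds once $\varepsilon$ is small enough in terms of $s$. The error $\|\widehat\Sigma-\Sigma^*\|_{\mathrm F}=s\|N\|_{\mathrm F}$ is unbounded as $s\to\infty$.

It remains to check Assumption 3 in (ii). There

$$
3W=\begin{pmatrix}5&2\\2&4+\varepsilon^2\end{pmatrix},
$$

whose eigenvalues lie in $[2,7]$ by Gershgorin's theorem. Thus $5w_--w_+\ge1>\sqrt{26/b}$. □
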